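# Generative Bayesian optimization: sharp convergence without bounded weights or information gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We sharpen the convergence theorem of Oliveira, Steinberg and Bonilla for generative Bayesian optimization (GenBO). That theorem assumes strongly convex losses and bounded importance weights, and its confidence width grows with the square root of the information gain. We remove both assumptions, and we show that once a bound of that type falls below a constant, the information gain can be replaced by a logarithm. For the forward KL loss and periodic Matérn kernels of any smoothness $\nu>0$ in dimension $D$, we obtain the uniform rate $(\log n/n)^{\nu/(2\nu+D)}$ and prove that no method with bounded sampling densities does better. On finite domains, we prove almost sure convergence without a warm start or a lower bound on the proposals, and we determine the exact rate. Lastly, we show that the balanced forward KL loss can be inconsistent when the mean utility is below one.

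## 1 Introduction

Bayesian optimization (BO) chooses where to evaluate an expensive function by means of an acquisition function, typically an expected utility (Garnett, 2023). When batches are large and the design space is combinatorial, sampling good candidates can be much easier than maximizing this function. GenBO (Oliveira et al., 2026) trains a single generative model on observed utilities so that its density follows the acquisition function, and then draws the next batch from that model.

The main guarantee for GenBO is a confidence bound on the learned log-density. It has three limitations. Firstly, it needs a strongly convex loss, whereas the forward Kullback–Leibler (KL) loss is linear in the log-density, and the balanced KL and preference losses have no uniform curvature. Secondly, it assumes bounded importance weights, and convergence is deduced under a lower bound on the proposals. Both are properties of the trajectory under study. Lastly, its width contains the information gain, so it does not tend to zero for rough kernels. Later extensions retain strong convexity and the information gain (Oliveira, 2026a,b). For arbitrary adaptive designs, that factor is in general unavoidable (Hu & Simchi-Levi, 2026).

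In this paper we address all three limitations by using the fact that GenBO samples from its own estimate. An accurate estimate produces a well-behaved design, which keeps the next estimate accurate. Theorem 1 turns this observation into a confidence bound for general kernels and losses. Theorems 2 and 3 give sharp rates for the forward KL loss on continuous and finite domains. The algorithm is unchanged, and, as in the original theorem, the utility function is fixed.

## 2 Background

We observe an objective $f$ on a compact metric space $\mathcal X$ through noisy values $y$. Densities are taken with respect to a probability measure $\mu$, and $\|\cdot\|_2$ is the norm of $L^2(\mu)$. The target density is $p_*=e^{g_*}$, with expectation $\mathbb E_*$. For the KL losses, a prior $p_0$ and a utility $u\ge0$ define
$$a(x)=\mathbb E[u(y)\mid x],\qquad Z=\int p_0a\,d\mu,\qquad p_*=p_0a/Z.$$

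**Models.** Let $\mathcal H_k$ be a reproducing kernel Hilbert space (RKHS) with inner product $\langle\cdot,\cdot\rangle$, norm $\|\cdot\|_k$ and feature map $\phi(x)=k(\cdot,x)$. We write $\|h\|_H^2=\langle h,Hh\rangle$ and denote the unit constant function by $\iota$. The model log-densities $g_\theta$ lie in
$$\mathcal C=\Big\{g\in\mathcal H_k:\int e^g\,d\mu=1\Big\}.$$

**GenBO.** Queries $s$ are either points $x$, with $m_s=\phi(x)$, or pairs $(x,x')$, with $m_s=\phi(x)-\phi(x')$. We write $m_s(g)=\langle m_s,g\rangle$ and $m_i=m_{s_i}$. Query $s_i$ is drawn from the current proposal $q_{(i)}$, independently for the two members of a pair. Its label $z_i$ has a fixed conditional law given $s_i$, independent of the past. The weights are either importance weights $w_i=1/q_{(i)}(s_i)$ or unit weights $w_i=1$.

At deterministic times $n\in\mathcal T=\{n_0<n_1<\cdots\}$, with $n_0\ge1$, the algorithm selects a model $g_n$ minimizing
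$$L_n(g)=R_n(g)+\sum_{i=1}^n w_i\,\ell(m_i(g),z_i).$$
It then samples from $q_n=e^{g_n}$ until the next fit. The first $n_0$ queries come from a fixed density $q_{(1)}$. As in the original analysis, minimizers are assumed to exist. We write $\Delta_n=g_n-g_*$.

**The existing guarantee.** Let $\hat H_n=\lambda_n\mathrm{Id}+\sum_{i\le n}m_i\otimes m_i$, where $\lambda_n$ is the regularization factor, and let $\gamma_n=\log\det(\hat H_n/\lambda_n)$ be the information gain. Up to constants and an additional normalization term, Theorem 1 of Oliveira et al. (2026) reads
$$|\langle m,\Delta_n\rangle|\lesssim\Big(S\sqrt{\lambda_n}+\sqrt{\gamma_n+\log(1/\delta)}\Big)\|m\|_{\hat H_n^{-1}},\tag{1}$$
where $\|\nabla R_n(g_*)\|_k\le S\lambda_n$.

## 3 A general class of losses for GenBO

Throughout, $K\ge2$ is a constant bounding the problem parameters. Dots denote derivatives of $\ell$ in its first argument, and $t_s=m_s(g_*)$.

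**Assumption 1 (Loss).** There are $\alpha,\tau\in[0,K]$ with $\alpha+\tau\ge1/K$ such that the following hold for every query $s$ and its label $z$.

1. The function $\ell(\cdot,z)$ is twice differentiable, and $\ddot\ell(t_s+t,z)\ge\alpha e^{-K|t|}$ for all $t$.
2. $\mathbb E[\exp(\dot\ell(t_s,z)^2/K^2)\mid s]\le2$.
3. If $\tau=0$, then $\mathbb E[\dot\ell(t_s,z)\mid s]=0$. If $\tau>0$, then queries are points, importance weights are used, and $\mathbb E[\dot\ell(t_x,z)\mid x]=-\tau p_*(x)$.

We call the loss *smooth* if $\ddot\ell(\cdot,z)$ is bounded by $K$ and $K$-Lipschitz on $[t_s-2,t_s+2]$. The value $\alpha=0$ is allowed because normalization supplies curvature when $\tau>0$.

**Divergence-based losses.** Let $z=p_0(x)u(y)$ be uniformly sub-Gaussian. The forward KL loss $\ell(t,z)=-zt$ has $\alpha=0$ and $\tau=Z$. The balanced loss $\ell(t,z)=e^t-zt$ has $\alpha=\min p_*$ and $\tau=Z-1$, so it is covered when $Z\ge1$. Both are smooth. Proposition 2 shows that the restriction on $Z$ is necessary.

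**Preference-based losses.** The logistic preference loss (Rafailov et al., 2023) is smooth and satisfies Assumption 1 with $\tau=0$ when preferences follow the Bradley–Terry model at the target. Here the prior log-ratio is included in the label. The robust loss (Chowdhury et al., 2024) has the same second derivative, and it is covered when those preferences are flipped independently with the assumed probability.

**Remark 1.** The strongly convex losses of Oliveira et al. (2026) are covered with $\tau=0$ if queries are pairs, or if the unconstrained population minimizer is normalized. Some such condition is needed. Their proof identifies the normalized fit with the renormalized unconstrained fit, and these can differ. For example, take two points, uniform $\mu$ and $\ell(t)=(t+10)^2$. The renormalized population minimizer is $0$. With total weight $W$, every $g$ with $\|g\|_\infty\le1$ has data loss at least $81W$. The element of $\mathcal C$ equal to $-10$ at the heavier point has data loss at most $58W$.

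## 4 Theoretical analysis

In this section we state our results. All proofs are in the appendix.

**Regularity assumptions.** The remaining assumptions place no bound on the fitted proposals or their weights.

**Assumption 2 (RKHS).** The kernel is continuous, $k(x,x)\le K^2$, and $\iota\in\mathcal H_k$ with $\|\iota\|_k\le K$. The target $g_*$ lies in the $\mathcal H_k$-closure of the model class. Both $\|g_*\|_\infty$ and $\|\log q_{(1)}-g_*\|_\infty$ are at most $K$.

**Assumption 3 (Regularization).** The regularizer $R_n$, which may depend on the data so far, is differentiable and $\lambda_n$-strongly convex, with $\|\nabla R_n(g_*)\|_k\le S\lambda_n$. The deterministic sequence $\lambda_n\ge1/K$ is non-decreasing, and $\lambda_n/n$ is non-increasing.

We call $R_n$ *quadratic* if $R_n(g)=\frac{\lambda_n}{2}\|g-g_{n,0}\|_k^2$. We call the model class *dense* if it is dense in $\mathcal C$, as assumed for (1).

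**General kernels.** Let $\Sigma=\int\phi\otimes\phi\,d\mu$, and set
$$H_n=\lambda_n\mathrm{Id}+n\Sigma,\qquad \sigma_n=\sup_x\|\phi(x)\|_{H_n^{-1}},\qquad d_n=\operatorname{tr}(n\Sigma H_n^{-1}).$$
The effective dimension $d_n$ is at most $\log\det(H_n/\lambda_n)$, the population version of $\gamma_n$.

Fix a compact set $\mathcal M\subset\mathcal H_k$ of functionals of norm at least $1/K$ that contains every $\phi(x)$. The set of all point evaluations is an example. Let $\mathcal N_n$ be the smallest size of a $1/n$-net in $\mathcal M$. For $\delta\in(0,1)$, define
$$\Lambda_n=1+\log\frac{\mathcal N_n(1+d_n)\log(3n)}{\delta},\qquad \rho_n^2=\lambda_nS^2+\Lambda_n,\qquad \beta_n^2=\rho_n^2+d_n.$$

**Theorem 1.** *Let Assumptions 1 to 3 hold. There are $c,C>0$, depending only on $K$, with the following property. Suppose that for every $n\in\mathcal T$,*
$$\sigma_n^2(d_n+\Lambda_n)\le c,\qquad\text{and either }S\le K\text{ or }\sigma_n^2\lambda_nS^2\le c.\tag{2}$$
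*Then, with probability at least $1-\delta$, the following hold for all $n\in\mathcal T$.*

*(a) We have $\|\Delta_n\|_\infty\le3K^2$ and $\|\Delta_n\|_{H_n}\le C\beta_n$. In particular, all proposals and weights lie in $[1/C,C]$.*

*(b) Suppose also that the model class is dense, the regularizer is quadratic and the loss is smooth. With unit weights, suppose that $n_{t+1}\le2n_t$ for all $t$. Then*
$$|\langle m,\Delta_n\rangle|\le C\rho_n\|m\|_{H_n^{-1}}\qquad\text{for all }m\in\mathcal M.$$

*On the same event $\hat H_n\preceq CH_n$, so both bounds also hold with $\hat H_n$ in place of $H_n$.*

Part (a) gives a bound of the form (1) for every functional. It needs no strong convexity of the loss, no assumed bound on the weights, no density of the models and no normalization term. Part (b) removes the dimension from the width. For point evaluations, $\Lambda_n=O(\log(n/\delta))$ for Hölder kernels on bounded Euclidean domains. On finite domains, $\Lambda_n=O(\log(|\mathcal X|/\delta)+\log\log n)$, whereas the corresponding bound for $\gamma_n$ is $|\mathcal X|\log n$.

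**Remark 2.** Up to the logarithmic term, the first condition in (2) asks that the noise part of the population version of (1) be below a constant. If $\sigma_n^2(d_n+\Lambda_n)\to0$, it holds once the initial dataset is large enough. It also holds for any $n_0$ if $\lambda_n\ge K^2(d_n+\Lambda_n)/c$. The second condition can always be met by enlarging $K$, and its alternative serves to keep the constants free of $S$.

**Matérn kernels.** Let $\mathcal X=\mathbb R^D/\mathbb Z^D$ with Lebesgue measure. The periodic Matérn kernel of smoothness $\nu>0$ has norm
$$\|h\|_k^2=\sum_{j\in\mathbb Z^D}(1+|2\pi j|^2)^r|\hat h_j|^2,\qquad r=\nu+D/2.\tag{3}$$
Here $d_n\asymp(n/\lambda_n)^{D/(2\nu+D)}$ for $\lambda_n\le n$, and $\sigma_n^2=d_n/n$. With polylogarithmic $\lambda_n$ and a uniform design, (1) therefore has order $n^{-(\nu-D/2)/(2\nu+D)}$ up to logarithms, which diverges for $\nu<D/2$. Polynomial tuning of $\lambda_n$, as in Whitehouse et al. (2023), would give $n^{-\nu/(2\nu+2D)}$. Theorem 1 improves the exponent to $\nu/(2\nu+D)$ when $\nu>D/2$. For the forward KL loss, we reach this exponent at every smoothness.

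**Theorem 2.** *Consider the kernel (3), with any $\nu>0$, and the importance-weighted forward KL loss. Let Assumptions 1 to 3 hold with a dense model class, a quadratic regularizer, $S\le K$ and $\|g_*\|_k\le K$. Put*
$$l_n=\log(3n/\delta),\qquad \varepsilon_n=(\lambda_n/n)^{\nu/(2\nu+D)}\big(1+\sqrt{l_n/\lambda_n}\big).$$
*There are $c,C>0$, depending only on $(K,\nu,D)$, such that if every $n\in\mathcal T$ satisfies $\varepsilon_n\le c$ or $\lambda_n\ge Cl_n$, then with probability at least $1-\delta$,*
$$\|\Delta_n\|_\infty\le\min\{C\varepsilon_n,3K^2\}\qquad\text{for all }n\in\mathcal T.$$
*In particular, $\lambda_n=Cl_n$ gives the rate $(l_n/n)^{\nu/(2\nu+D)}$ for any $n_0$ and any batch sizes.*

The exponent is optimal among all methods. The logarithm is also optimal among methods that, like GenBO, keep their proposals bounded.

**Proposition 1.** *Consider the kernel (3), $p_0=1$, and the instances with binary utilities, $Z\ge1/2$ and $\|g_*\|_k\le1$. For each $K'\ge1$ there is $c>0$ such that the following holds for all large $n$. For any adaptive method that makes $n$ point queries, observes their utilities and returns $\hat g$, each event below has probability at most $2/3$ on some instance:*

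1. *$\|\hat g-g_*\|_\infty\le c\,n^{-\nu/(2\nu+D)}$;*
2. *all sampling densities are at most $K'$, and $\|\hat g-g_*\|_\infty\le c(\log n/n)^{\nu/(2\nu+D)}$.*

**Finite domains.** In the principal setting of Oliveira et al. (2026), the forward KL loss needs no condition like (2). Let $P_*=p_*/|\mathcal X|$ be the target mass function.

**Theorem 3.** *Let $2\le|\mathcal X|<\infty$, with $\mu$ uniform and $k$ strictly positive definite, and use the importance-weighted forward KL loss. Let Assumptions 1 to 3 hold with a dense model class, $K\lambda_n$-Lipschitz $\nabla R_n$ and at most polylogarithmic $\lambda_n$. For any $n_0$ and any fixed batch size, almost surely, for every $x$,*
$$\limsup_{n\in\mathcal T}\sqrt{\frac{n}{2\log\log n}}\,|\Delta_n(x)|=\varsigma(x),$$
*where*
$$\varsigma(x)^2=\mathbb E_{x'\sim p_*}\left[\frac{\mathbb E[u(y)^2\mid x']}{a(x')^2}\left(\frac{\mathbb 1[x'=x]}{P_*(x)}-1\right)^2\right].$$

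**Balanced forward KL.** When $Z<1$, the balanced loss rewards a model for hiding mass between the data points.

**Proposition 2.** *Consider the kernel (3) with $\nu<D/2$ and the importance-weighted balanced loss, with $0<Z<1$ and $\sup_x\mathbb E[z^2\mid x]<\infty$. Let Assumptions 2 and 3 hold with a dense model class, a quadratic regularizer and $\lambda_nn^{2\nu/D}\log^2n=o(n)$. Then $\mathbb P(\|\Delta_n\|_\infty\to0)=0$.*

For example, take $D=2$, $\nu=1/2$ and $\lambda_n=n^{1/3}$. Then $\sigma_n^2d_n\asymp n^{-1/9}$, so (2) holds for large $n_0$. Theorem 1 gives uniform convergence with high probability when $Z\ge1$, and Proposition 2 rules it out when $Z<1$. The latter case includes every nontrivial probability-of-improvement utility. Multiplying the utility by a large enough constant restores $Z\ge1$ without changing the target.

**Optimality.** For the KL losses, any maximizer $\hat x_n$ of $q_n/p_0$ satisfies
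$$\sup_x\log a(x)-\log a(\hat x_n)\le2\|\Delta_n\|_\infty.$$
If $\log a$ is an increasing function of $f$ with slope bounded away from zero, our uniform rates therefore also bound the simple regret of $\hat x_n$. Sublinear cumulative regret requires a target that changes over time, which we do not analyze.

## 5 Related work

**Confidence bounds under adaptive sampling.** The closest work is Oliveira et al. (2026), whose framework we adopt. Its bound and those of Oliveira (2026a,b) rest on self-normalized concentration (Abbasi-Yadkori, 2012). The latter two papers already treat realizable models without a density assumption, for strongly convex losses. Bernstein-type inequalities extend this approach to generalized linear models (Akhavan et al., 2025; Metelli et al., 2025) and retain a log-determinant. Logarithmic widths are known for non-adaptive designs (Vakili et al., 2021), but are impossible in general for adaptive ones (Lattimore, 2023; Hu & Simchi-Levi, 2026). The principle that a stabilizing design behaves like a fixed one goes back to Lai & Wei (1982).

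**Penalized likelihood.** We use several classical devices: the Lagrangian treatment of normalization (Silverman, 1982), equivalent kernels (Silverman, 1984), linearization of penalized estimators (Cox & O'Sullivan, 1990; Shang & Cheng, 2013), and self-concordant lower bounds (Bach, 2010). Those works concern non-adaptive data. Here the estimator also determines the design and the weights.

**Sampling from the fitted model.** Forward KL GenBO is a form of adaptive importance sampling with noisy weights. Delyon & Portier (2021) prove uniform rates for kernel density proposals mixed with a safe density, whereas GenBO has no such mixture. Kim et al. (2026) study a related feedback between accuracy and coverage in on-policy preference learning.

## 6 Conclusion

We have shown that GenBO keeps its own weights bounded and attains confidence widths of the order known for non-adaptive data. With the forward KL loss, its rates are sharp on finite domains and for all periodic Matérn kernels. Some limitations remain. Unlike (1), our bounds are specific to GenBO's sampling rule. The constants depend exponentially on sup-norm bounds for the log-densities, and Theorem 2 concerns a domain without boundary. We also assume exact training and a fixed utility.

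## Appendix A. Auxiliary results

Let $\mathcal F_i$ contain the first $i$ observations and all fits made by then, and write $\mathbb E_i=\mathbb E[\cdot\mid\mathcal F_i]$. We use the following standard martingale results.

- **Bernstein's inequality** (see de la Peña, 1999). Suppose that adapted variables satisfy $\mathbb E_{i-1}|Y_i|^p\le p!\,B^{p-2}V/n$ for all integers $p\ge2$. Then $\max_{j\le n}\sum_{i\le j}(Y_i-\mathbb E_{i-1}Y_i)\le C(\sqrt{Vt}+Bt)$ with probability at least $1-e^{-t}$, where $C$ is absolute.
- **Strong law** (Hall & Heyde, 1980, Thm. 2.18). A martingale $M_n$ with increments $Y_i$ is almost surely $o(n)$ on the event $\sum_i i^{-2}\mathbb E_{i-1}Y_i^2<\infty$.
- **Conditional Borel–Cantelli lemma.** Almost surely, adapted events occur infinitely often if and only if their conditional probabilities have infinite sum.
- **Law of the iterated logarithm** (a special case of Stout, 1970). If $|Y_i|\le2i^{1/3}$ and $n^{-1}\sum_{i\le n}\mathbb E_{i-1}Y_i^2\to s^2>0$ almost surely, then $\limsup|M_n|/\sqrt{2n\log\log n}=s$ almost surely.

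The next lemma uses a stopping argument in the style of Dani et al. (2008).

**Lemma 1.** *Let $U_i$ be adapted vectors in a separable Hilbert space, and let $\zeta_i$ be adapted scalars with $\mathbb E[e^{\zeta_i^2}\mid\mathcal F_{i-1},U_i]\le3$. Suppose that for all $i\le n$ and all unit vectors $h$,*
$$\|U_i\|\le\kappa_0,\qquad \mathbb E_{i-1}\|U_i\|^2\le\kappa_1/n,\qquad \mathbb E_{i-1}\langle h,U_i\rangle^2\le\kappa_2/n.$$
*Put $M_j=\sum_{i\le j}(\zeta_iU_i-\mathbb E_{i-1}\zeta_iU_i)$. For $t\ge1$ and an absolute constant $C_0$, with probability at least $1-2e^{-t}$,*
$$\max_{j\le n}\|M_j\|\le C_0(\sqrt{\kappa_1}+\sqrt{\kappa_2t}+\kappa_0t).$$

*Proof.* Let $R$ be the right-hand side and $X_i=M_i-M_{i-1}$. Then
$$\|M_j\|^2=2\sum_{i\le j}\langle M_{i-1},X_i\rangle+\sum_{i\le j}\|X_i\|^2.$$
Apply Bernstein's inequality to $\mathbb 1[\|M_{i-1}\|\le R]\,\zeta_i\langle M_{i-1},U_i\rangle$, with $(V,B)=(3R^2\kappa_2,R\kappa_0)$. Apply it also to $Y_i=\zeta_i^2\|U_i\|^2$, with $(V,B)=(3\kappa_0^2\kappa_1,\kappa_0^2)$. We have $\|X_i\|^2\le2Y_i+2\mathbb E_{i-1}Y_i$ and $\sum_i\mathbb E_{i-1}Y_i\le3\kappa_1$. On the two resulting events, a first time $j\le n$ with $\|M_j\|>R$ would give
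$$R^2<CR(\sqrt{\kappa_2t}+\kappa_0t)+C(\kappa_1+\kappa_0^2t).$$
This is impossible for large enough $C_0$. ∎

**Lemma 2.** *In the setting of Theorem 2, let $\tilde p=Zp_*$, $\eta=\min\{\nu/2,1/4\}$ and $b\in(0,1]$. For each $x$ there is $G_x\in\mathcal H_k$ such that*
$$b^{2r}\langle h,G_x\rangle+\tilde p(x)\int hG_x\,d\mu=h(x)\qquad\text{for all }h\in\mathcal H_k.\tag{4}$$
*With $C=C(K,\nu,D)$, these functions satisfy:*

1. $\|G_x\|_\infty+\|G_x\|_2^2+b^{2r}\|G_x\|_k^2\le Cb^{-D}$;
2. $\|G_x-G_{x'}\|_\infty\le Cb^{-D-\eta}|x-x'|^\eta$;
3. $\int|G_x|\,d\mu\le C$ *and* $\int|\tilde p-\tilde p(x)|\,|G_x|\,d\mu\le Cb^\eta$.

*Proof.* Since $2r-2\eta>D$, Cauchy–Schwarz on the Fourier series shows that $g_*$ is $\eta$-Hölder with constant $C$. So is $\tilde p$, which takes values in $[1/C,C]$. Define
$$\Psi(\omega)=\frac1{\tilde p(x)+(b^2+|\omega|^2)^r},\qquad G_x(x')=\sum_j\Psi(2\pi bj)\,e^{2\pi\mathrm ij\cdot(x'-x)}.$$
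Parseval's identity gives (4). Comparison with integrals gives
$$\sum_j\Psi(2\pi bj)\le Cb^{-D},\qquad \sum_j|j|^\eta\Psi(2\pi bj)\le Cb^{-D-\eta}.$$
The first bound and (4) with $h=G_x$ prove item 1. The two bounds and the Hölder continuity of $\tilde p$ prove item 2.

Because $2r>D$, all derivatives of $\Psi$ of order at most $D$ are bounded by $C(1+|\omega|)^{-2r}$, uniformly in $b$. By Plancherel's theorem, its inverse Fourier transform satisfies $\int_{\mathbb R^D}(1+|t|)^{2D}|\check\Psi(t)|^2dt\le C$. Cauchy–Schwarz then gives $\int(1+|t|)^\eta|\check\Psi(t)|\,dt\le C$, since $2D-2\eta>D$. The function $G_x$ is the periodization of $b^{-D}\check\Psi((\cdot-x)/b)$, so item 3 follows. ∎

## Appendix B. Main results

Write $\dot\ell_i$ and $\ddot\ell_i$ for the derivatives at $(m_i(g_*),z_i)$. Set
$$\Delta_{(i)}=\log q_{(i)}-g_*,\qquad I_i=\mathbb 1[\|\Delta_{(i)}\|_\infty\le3K^2],\qquad \phi_*=\mathbb E_*\phi.$$
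The indicator $I_i$ is predictable. When it equals one, $q_{(i)}$ and $w_i$ lie in $[1/C,C]$. By Assumption 1,
$$\xi_n=\sum_{i\le n}I_i\,(w_i\dot\ell_im_i+\tau\phi_*)$$
is a martingale.

Let $\psi(t)=e^t-1-t$, which satisfies $\psi(t)\ge t^2/(2+|t|)$. Normalization gives $\mathbb E_*\Delta_n=-\mathbb E_*\psi(\Delta_n)$. By Assumption 1, the first-order Taylor remainder of $\ell$ at $t_s$ with increment $t$ is at least $\alpha K^{-2}\psi(-K|t|)$. Also $L_n(g_n)\le L_n(g_*)$, since $g_*$ lies in the closure of the model class. Hence, if $I_1=\dots=I_n=1$, the error $\Delta=\Delta_n$ satisfies
$$\frac{\lambda_n}2\|\Delta\|_k^2+n\tau\,\mathbb E_*\psi(\Delta)+\alpha\sum_{i\le n}\frac{w_im_i(\Delta)^2}{2+K|m_i(\Delta)|}\le\lambda_nS\|\Delta\|_k-\langle\xi_n,\Delta\rangle.\tag{5}$$

### B.1 Proof of Theorem 1

The constants $C$ below do not depend on $c\le1$, which is chosen last. Put $\omega_n=\sqrt{d_n+\Lambda_n}$. The definitions give, for $j\le n$,
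$$\|h\|_\infty\le\sigma_n\|h\|_{H_n},\qquad \|\iota\|_{H_n}\|h\|_2\le K^2\|h\|_{H_n},\qquad \tfrac jnH_n\preceq H_j\preceq H_n.\tag{6}$$
Moreover, $d_n$, $\Lambda_n$ and $\rho_n$ are non-decreasing, and $d_n\le(n/j)d_j$.

**Step 1: concentration.** Define the operator-valued martingales
$$A_n=\sum_{i\le n}I_i\big(w_im_i\otimes m_i-\mathbb E_{i-1}[w_im_i\otimes m_i]\big),\qquad B_n=\sum_{i\le n}I_i\big(w_i\ddot\ell_im_i\otimes m_i-\Gamma_i\big),$$
where $\Gamma_i=\mathbb E_{i-1}[w_i\ddot\ell_im_i\otimes m_i]$. The second is needed only for part (b).

Fix $N=2^j$ and put $\tilde m_i=H_N^{-1/2}m_i$. Then $\|\tilde m_i\|_k\le2\sigma_N$, and when $I_i=1$,
$$\mathbb E_{i-1}\|\tilde m_i\|_k^2\le Cd_N/N,\qquad \mathbb E_{i-1}[\tilde m_i\otimes\tilde m_i]\preceq(C/N)\,\mathrm{Id}.$$
Let $\mathcal V_N$ be a deterministic set of at most $2\mathcal N_N(1+d_N)$ functions. It is empty for part (a) and is specified in Step 3 for part (b). Apply Lemma 1 with horizon $2N$ and $t=5\Lambda_N$ to the sequences below, with each $h\in\mathcal V_N$ scaled to $\|h\|_{H_N}=1$. The second row uses the Hilbert–Schmidt norm.

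| $U_i$ | $\zeta_i$ | $(\kappa_0,\kappa_1,\kappa_2)$, up to $C$ |
|---|---|---|
| $I_iw_i\tilde m_i$ | $\dot\ell_i/K$ | $(\sigma_N,\ d_N,\ 1)$ |
| $I_iw_i\tilde m_i\otimes\tilde m_i$ | $1$ | $(\sigma_N^2,\ \sigma_N^2d_N,\ \sigma_N^2)$ |
| $I_iw_im_i(h)$ | $\dot\ell_i/K$ | $(\sigma_N,\ 1,\ 1)$ |
| $I_iw_i\ddot\ell_im_i(h)\tilde m_i$ | $1$ | $(\sigma_N^2,\ \sigma_N^2,\ \sigma_N^2)$ |

The total failure probability is at most $12\mathcal N_N(1+d_N)e^{-5\Lambda_N}\le\delta/(j+2)^2$. Sum over $j\ge0$ and use $\sigma_n\omega_n\le1$. With probability at least $1-\delta$, for all $N=2^j$ and $n\in\mathcal T\cap[N,2N)$,
$$\|\xi_n\|_{H_n^{-1}}\le C\omega_n,\qquad |\langle h,A_nh\rangle|\le C\sigma_n\omega_n\|h\|_{H_n}^2\quad(h\in\mathcal H_k),\tag{7}$$
$$|\langle\xi_n,h\rangle|+\sigma_n^{-1}\|B_nh\|_{H_n^{-1}}\le C\sqrt{\Lambda_n}\,\|h\|_{H_n}\quad(h\in\mathcal V_N).\tag{8}$$
We work on this event.

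**Step 2: stability.** We use induction over $n\in\mathcal T$. Assumption 2 and the preceding fits give $I_i=1$ for all $i\le n$. We drop the index $n$ where no confusion arises.

Let $v=\Delta$ for point queries and $v=\Delta-(\int\Delta\,d\mu)\iota$ for pairs. In both cases,
$$m_i(v)=m_i(\Delta),\qquad \langle\xi,v\rangle=\langle\xi,\Delta\rangle,\qquad \|v\|_k\le C\|\Delta\|_k,\qquad \Delta=v-(\log\mathbb E_*e^v)\iota.$$
Also $\mathbb E_{i-1}[w_im_i\otimes m_i]$ has quadratic form at least $\|v\|_2^2/C$ at $v$. For small $c$, (7) therefore gives
$$\lambda\|v\|_k^2+\sum_iw_im_i(v)^2\ge\frac{\|v\|_H^2}C,\qquad \sum_iw_im_i(h)^2\le C\|h\|_H^2\quad(h\in\mathcal H_k).\tag{9}$$
The second inequality proves $\hat H\preceq CH$.

Put $V=\|v\|_H$. One of $\alpha,\tau$ is at least $1/(2K)$, and $S\|\Delta\|_k\le S^2+\|\Delta\|_k^2/4$. Thus (5), (7) and (9) yield
$$\max\left\{\frac\lambda4\|\Delta\|_k^2,\ \frac{V^2}{C(1+\|v\|_\infty)}\right\}\le\lambda S^2+C\omega V.\tag{10}$$

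*Case I: $\sigma^2\lambda S^2\le c$.* Then $\sigma^2\beta^2\le2c$. If $V\ge\beta$, (10) gives $V\le C\beta(1+\sigma V)$. So for small $c$ we always have $V\le C\beta$ and $\|\Delta\|_\infty\le2\|v\|_\infty\le2\sigma V\le1$.

*Case II: $\sigma^2\lambda S^2>c$.* Then $S\le K$. If the second term on the right of (10) is the larger, the same argument gives $V\le C\omega$ and $\|\Delta\|_\infty\le1$. Otherwise $\|\Delta\|_k\le3S$. Hence $\|\Delta\|_\infty\le3K^2$ and $\|v\|_\infty\le6K^2$, and (10) gives $V^2\le C\lambda S^2$.

In every case $\|v\|_\infty\le C$, so $|\log\mathbb E_*e^v|\le C\|v\|_2$. By (6), $\|\Delta\|_H\le CV\le C\beta$. This closes the induction and proves (a).

In Case II we have $d_n<\lambda S^2$, so $\beta\le\sqrt2\rho$ and (b) follows from (a). It remains to prove (b) in Case I.

**Step 3: deterministic test functions.** For $i\le n_0$, put $\bar\Gamma_i=\Gamma_i$. For $i>n_0$, let $\bar\Gamma_i$ be the value that $\Gamma_i$ would take if $q_{(i)}=p_*$. These operators are deterministic. With importance weights, $\bar\Gamma_i=\Gamma_i$. With unit weights,
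$$|\langle h,(\Gamma_i-\bar\Gamma_i)h'\rangle|\le C\|\Delta_{(i)}\|_\infty\|h\|_2\|h'\|_2.\tag{11}$$
Define
$$J_n=\lambda_n\mathrm{Id}+\sum_{i\le n}\bar\Gamma_i+n\tau\,\mathbb E_*[\phi\otimes\phi],\qquad T=\{h\in\mathcal H_k:\mathbb E_*h=0\}.$$
Then $J_n\preceq CH_n$, and $\langle h,J_nh\rangle\ge\|h\|_{H_n}^2/C$ on $T$. For pairs, the lower bound uses $\operatorname{Var}_\mu h\ge\operatorname{Var}_{p_*}h/C=\mathbb E_*h^2/C$.

Split $[N,2N)$ into $\lceil\sqrt{1+d_N}\rceil$ intervals of equal length. Let $n'$ be the first integer in the interval containing $n$. Assumption 3 gives
$$0\preceq J_n-J_{n'}\preceq C(1+d_n)^{-1/2}H_n.\tag{12}$$
For each such $n'$ and each $m$ in a minimal $1/N$-net of $\mathcal M$, let $h\in T$ be the unique solution of
$$\langle h,J_{n'}h'\rangle=\langle m,h'\rangle\qquad\text{for all }h'\in T.$$
These solutions form $\mathcal V_N$. Taking $h'=h$ shows that $\|h\|_H\le C\|m\|_{H^{-1}}$. Taking $h'=\Delta-(\mathbb E_*\Delta)\iota$ gives
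$$\langle m,\Delta\rangle=\langle h,J_{n'}\Delta\rangle+(\mathbb E_*\Delta)\langle m-J_{n'}h,\iota\rangle.$$
We have $|\mathbb E_*\Delta|=\mathbb E_*\psi(\Delta)\le C\|\Delta\|_\infty\|\Delta\|_2$ and $\beta\le\rho\sqrt{1+d_n}$. Together with (6), (12) and part (a), this gives
$$|\langle m,\Delta\rangle-\langle h,J_n\Delta\rangle|\le C(\rho+\beta\|\Delta\|_\infty)\|m\|_{H^{-1}}.\tag{13}$$

**Step 4: linearization.** Let $F=\nabla L_n(g_n)+n\tau\phi_*$. Since the loss is smooth and $\|\Delta\|_\infty\le1$, Taylor's theorem gives
$$F=\lambda\Delta+\lambda(g_*-g_{n,0})+\xi+\sum_iw_i\ddot\ell_im_i(\Delta)m_i+\sum_iw_ie_im_i,\qquad |e_i|\le Km_i(\Delta)^2.\tag{14}$$
By (9) and Cauchy–Schwarz, the last sum has $H^{-1}$-norm at most $C\beta\|\Delta\|_\infty$, and $\|F\|_{H^{-1}}\le C\beta$.

By density, $g_n$ minimizes $L_n$ over $\mathcal C$. Differentiate along the curve $t\mapsto g_n+th-(\log\int e^{g_n+th}d\mu)\iota$ at $t=0$. For $h\in T$, this gives
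$$\langle F,h\rangle+n\tau\,\mathbb E_{q_n}h=(\mathbb E_{q_n}h)\langle F,\iota\rangle,\qquad\text{where }\ \mathbb E_{q_n}h=\mathbb E_*[\Delta h]+\mathbb E_*[\psi(\Delta)h].\tag{15}$$
In particular, $|\mathbb E_{q_n}h|\le C\|\Delta\|_\infty\|h\|_2$. By (6) and part (a), both $|(\mathbb E_{q_n}h)\langle F,\iota\rangle|$ and $n\tau|\mathbb E_*[\psi(\Delta)h]|$ are at most $C\beta\|\Delta\|_\infty\|h\|_H$. Substituting (14) into (15) therefore yields
$$|\langle h,J_n\Delta\rangle|\le\big(S\sqrt\lambda+C\beta\|\Delta\|_\infty\big)\|h\|_H+|\langle\xi,h\rangle|+|\langle B_nh,\Delta\rangle|+\sum_i|\langle h,(\Gamma_i-\bar\Gamma_i)\Delta\rangle|.$$

Let $E_n=0$ for importance weights and $E_n=n^{-1}\sum_{n_0<i\le n}\|\Delta_{(i)}\|_\infty$ for unit weights. Using (8), (11), (13) and $\sigma\beta\le\sqrt2$, we obtain, for every $m$ in the net,
$$|\langle m,\Delta\rangle|\le C\big(\rho+\beta\|\Delta\|_\infty+\beta E_n\big)\|m\|_{H^{-1}}.\tag{16}$$

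This extends to all of $\mathcal M$. Indeed, any $m\in\mathcal M$ has $\|m\|_{H^{-1}}\ge K^{-1}(\lambda+nK^2)^{-1/2}$. Its nearest net point $m'$ satisfies
$$\|m-m'\|_{H^{-1}}\le\frac2{n\sqrt\lambda}\le Cn^{-1/2}\|m\|_{H^{-1}}.$$
Since $d_n\le Cn$, we have $\beta\le C\sqrt n\rho$. Part (a) then bounds $|\langle m-m',\Delta\rangle|$ by $C\rho\|m\|_{H^{-1}}$.

**Step 5: closing the recursion.** Let $Q_n=\sup_{m\in\mathcal M}|\langle m,\Delta_n\rangle|/\|m\|_{H_n^{-1}}$, so that $\|\Delta_n\|_\infty\le\sigma_nQ_n$. For a suitable $C_1$, we have $Q_n\le C_1\rho_n$ in Case II, and in Case I,
$$Q_n\le C_1\rho_n+C_1\beta_n(\sigma_nQ_n+E_n).$$
Suppose that $Q_j\le2C_1\rho_j$ at all earlier fits. With unit weights, query $i>n_0$ uses a fit at a time $j\ge i/2$. By (6), $\|\Delta_{(i)}\|_\infty\le2C_1\rho_n\sigma_n\sqrt{2n/i}$. Thus $E_n\le6C_1\rho_n\sigma_n$ for either choice of weights.

Choose $c$ so that $C_1\sigma_n\beta_n\le1/8$ in Case I. Then $\frac78Q_n\le\frac74C_1\rho_n$, so $Q_n\le2C_1\rho_n$. Induction proves (b). ∎

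### B.2 Proof of Theorem 2

Put $b=(\lambda_n/n)^{1/(2r)}$. Then $b^\nu\le\varepsilon_n$ and $l_n/(nb^D)\le\varepsilon_n^2$. For each $n$ with $\varepsilon_n\le1$, take the functions $G_x$ of Lemma 2 and a grid of mesh at most $n^{-2/\eta}$, whose size is polynomial in $n$. Lemma 1 with $t=Cl_n$ and a union bound show that, with probability at least $1-\delta$,
$$\|\xi_n\|_k\le C(\sqrt{nl_n}+l_n),\qquad |\langle\xi_n,G_x\rangle|\le C\big(\sqrt{nb^{-D}l_n}+b^{-D}l_n\big)\le Cn\varepsilon_n.\tag{17}$$
The first bound holds for every $n$. The second holds at all grid points whenever $\varepsilon_n\le1$. We argue by induction over $\mathcal T$, so that $I_i=1$ for $i\le n$ and $\xi_n=nZ\phi_*-\sum_iw_iz_i\phi(x_i)$.

**The case $\varepsilon_n\le c$.** Here $l_n\le n$, so (17) gives $\sum_iw_iz_i\le Cn$. As $z_i\ge0$, it follows that $|\langle\xi_n,h\rangle|\le Cn\|h\|_\infty$ for all $h$. Also $b^{-D-\eta}\le b^{-2r}\le Kn$. By item 2 of Lemma 2, each $G_x$ is uniformly within $C/n\le C\varepsilon_n$ of a grid function. The second bound in (17) therefore holds for every $x$.

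For $\theta\in[-1,1]$, let $g^\theta$ be the unique minimizer over $\mathcal H_k$ of the strongly convex functional
$$L_n(g)+nZe^{-\theta}\int e^g\,d\mu.$$
Substitute $g=g_*+\theta\iota+v$, divide by $n$ and discard constants. The functional becomes the case $t=1$ of
$$\frac{b^{2r}}2\|v\|_k^2+\int\tilde p\,\psi(v)\,d\mu+t\langle F_\theta,v\rangle,\qquad F_\theta=b^{2r}(g_*+\theta\iota-g_{n,0})+\frac{\xi_n}n.$$
By strong convexity, the minimizer $v_{t,\theta}$ is continuous in $(t,\theta)\in[0,1]\times[-1,1]$, in $\mathcal H_k$ and hence uniformly. It vanishes at $t=0$. Item 1 of Lemma 2 and (17) give
$$|\langle F_\theta,G_x\rangle|\le Cb^{r-D/2}+C\varepsilon_n\le C\varepsilon_n.$$

Test the optimality equation for $v=v_{t,\theta}$ against $G_x$ and use (4). This gives
$$v(x)=-t\langle F_\theta,G_x\rangle-\int(\tilde p-\tilde p(x))\,vG_x\,d\mu-\int\tilde p\,\psi(v)G_x\,d\mu.$$
By item 3 of Lemma 2, there is $C_1\ge1$ such that, whenever $Y=\|v\|_\infty\le1$,
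$$Y\le C_1(\varepsilon_n+b^\eta Y+Y^2).$$
Choose $c$ so that $C_1b^\eta\le1/4$ and $2C_1\varepsilon_n<1/(4C_1)$. Then $Y$ cannot lie in $(2C_1\varepsilon_n,1/(4C_1)]$. Continuity from $t=0$ implies
$$\|g^\theta-g_*-\theta\iota\|_\infty\le2C_1\varepsilon_n<1/4\qquad\text{for all }\theta\in[-1,1].$$

The mass $\int e^{g^\theta}d\mu$ is continuous in $\theta$, below one at $\theta=-1$ and above one at $\theta=1$. Hence $g^\theta\in\mathcal C$ for some $\theta$, and necessarily $|\theta|\le2C_1\varepsilon_n$. The added integral is constant on $\mathcal C$, so this $g^\theta$ is the unique minimizer of $L_n$ over $\mathcal C$. By density it equals $g_n$. Thus $\|\Delta_n\|_\infty\le4C_1\varepsilon_n<1$.

**The case $\varepsilon_n>c$.** Now $\lambda_n\ge C_2l_n$, where $C_2\ge1$ is still to be chosen. Hence $b^\nu>c/2$, so $n\le C_3\lambda_n$ with $C_3$ independent of $C_2$. By (5) and (17),
$$\|\Delta_n\|_k\le2S+\frac{2\|\xi_n\|_k}{\lambda_n}\le2K+C\big(\sqrt{C_3/C_2}+1/C_2\big)\le3K$$
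for large enough $C_2$. Therefore $\|\Delta_n\|_\infty\le3K^2\le(3K^2/c)\varepsilon_n$.

In both cases $I_i=1$ throughout the next batch, which closes the induction. ∎

### B.3 Proof of Theorem 3

All statements below hold almost surely, and implied constants may be random. Let $P_n$ and $P_{(i)}$ be the mass functions of $q_n$ and $q_{(i)}$. Put
$$W_n(x)=\sum_{i\le n}w_iz_i\mathbb 1[x_i=x],\qquad W_n=\sum_xW_n(x).$$
The increments of $W_n(x)$ have conditional mean $ZP_*(x)$ and conditional second moment $O(1/P_{(i)}(x))$.

**Step 1: the form of the fit.** Since $w_i\ge1/|\mathcal X|$ and $\mathbb E[z\mid x]=Zp_*(x)>0$, the strong law gives $\liminf W_n/n>0$. Markov's inequality gives $\mathbb P(W_{2^j}>2^jj^{3/2})\le Zj^{-3/2}$. By Borel–Cantelli and monotonicity, $W_n\le n\log^2n$ eventually.

Compare $q_n$ with $q'=(1-1/W_n)q_n+1/W_n$. For $W_n\ge2$, the data loss increases by at most $-W_n\log(1-1/W_n)\le2$. Hence $R_n(g_n)\le R_n(\log q')+2$. Since $\|\log q'\|_k=O(\log n)$, the assumptions on $R_n$ give $\|g_n\|_k=O(\log n)$ and $\|\nabla R_n(g_n)\|_k=O(\lambda_n\log n)$.

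Let $\partial_x$ denote the derivative in the coordinate $g(x)$. The Lagrange condition on $\mathcal C$ is
$$\partial_xR_n(g_n)=W_n(x)-\vartheta_nP_n(x)\qquad\text{for all }x.\tag{18}$$
Summing over $x$ gives $\vartheta_n=W_n+O(\lambda_n\log n)$. Therefore
$$W_nP_n(x)=W_n(x)+O(\lambda_n\log n).\tag{19}$$

**Step 2: recovery from small probabilities.** Call a visit to $x$ *useful* if its label is at least $Zp_*(x)$. Each visit to $x$ is useful with a fixed positive probability. Let $\mathcal X_1$ be the set of points with infinitely many useful visits, and take $x\in\mathcal X_1$.

We first show that $W_n(x)\ge n^{1/3}$ for infinitely many $n\in\mathcal T$. Otherwise (19) gives $P_n(x)=O(n^{-2/3})$. Each late useful visit then adds at least a constant times $n^{2/3}$ to $W_n(x)$, a contradiction.

Let $I_i'=\mathbb 1[P_{(i)}(x)\ge i^{-3/4}]$. By the strong law,
$$\sum_{i\le n}I_i'\big(w_iz_i\mathbb 1[x_i=x]-ZP_*(x)\big)=o(n).$$
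Suppose that $n\in\mathcal T$ is large and $W_n(x)\ge n^{1/3}$. By (19) and the upper bound on the total weight, $P_j(x)\ge n^{-3/4}$ for all $j\in\mathcal T\cap[n,3n]$. Thus $I_i'=1$ for $n<i\le3n$. At any fit time $n'\in[2n,3n]$,
$$W_{n'}(x)\ge nZP_*(x)-o(n)\ge(n')^{1/3}.$$
Iterating shows that $I_i'=1$ for all large $i$. Hence $W_n(x)/n\to ZP_*(x)$.

**Step 3: no point is abandoned.** Suppose that $\mathcal X_0=\mathcal X\setminus\mathcal X_1$ is nonempty. The conditional Borel–Cantelli lemma gives $\sum_iP_{(i)}(\mathcal X_0)<\infty$. So $\mathcal X_0$ is visited finitely often, and $W_n(x)$ is bounded for $x\in\mathcal X_0$. By Step 2 and (19), $W_n=O(n)$ and $g_n$ is bounded on $\mathcal X_1$.

Since $\sum_{n\in\mathcal T}1/n=\infty$, there is a subsequence along which $nP_n(\mathcal X_0)\to0$. Along it, (18) gives $\partial_xR_n(g_n)=O(1)$ for $x\in\mathcal X_0$. Let $g_n'=g_n\mathbb 1_{\mathcal X_1}$. This sequence is bounded, so $\|\nabla R_n(g_n')\|_k=O(\lambda_n)$. As $g_n-g_n'$ is supported on $\mathcal X_0$, strong convexity gives
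$$\lambda_n\|g_n-g_n'\|_k^2\le\langle\nabla R_n(g_n)-\nabla R_n(g_n'),\,g_n-g_n'\rangle=O(\lambda_n)\|g_n-g_n'\|_k.$$
Thus $g_n$ is bounded along the subsequence, contradicting $P_n(\mathcal X_0)\to0$. Hence $\mathcal X_1=\mathcal X$, $W_n/n\to Z$ and $P_n\to P_*$.

**Step 4: the exact rate.** By (19),
$$\frac{P_n(x)}{P_*(x)}-1=\frac{\sum_{i\le n}Y_i+O(\lambda_n\log n)}{W_n},\qquad Y_i=w_iz_i\left(\frac{\mathbb 1[x_i=x]}{P_*(x)}-1\right).$$
The $Y_i$ are martingale differences. Since $P_n\to P_*$, their conditional variances tend to $Z^2\varsigma(x)^2>0$, and their conditional fourth moments are bounded.

Truncate $Y_i$ at $i^{1/3}$ and recenter. Truncation occurs finitely often, since its conditional probability is $O(i^{-4/3})$. Recentering changes the $i$th term by $O(1/i)$, and the limiting variance is unchanged. The law of the iterated logarithm now gives
$$\limsup_n\frac{|\sum_{i\le n}Y_i|}{\sqrt{2n\log\log n}}=Z\varsigma(x).$$
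The limit superior along $\mathcal T$ is the same, because the batch size is fixed and $Y_i=O(i^{1/3})$. The result follows from $\Delta_n(x)=\log(P_n(x)/P_*(x))$. ∎

### B.4 Proofs of Propositions 1 and 2

Fix a smooth function with values in $[0,1]$, supported inside the unit cube and equal to one on the concentric cube of half the side. Its rescaling $\chi$ to a cube of side $b\le1$ satisfies $\|\chi\|_k\le Cb^{-\nu}$, by (3).

*Proof of Proposition 1.* We use the standard bump construction (Tsybakov, 2009; Scarlett et al., 2017). Partition the torus into $M=b^{-D}$ cubes with bumps $\chi_1,\dots,\chi_M$, and put $\chi_0=0$. For $\epsilon=c_1b^\nu$, instance $j$ has Bernoulli utilities with mean $\frac12e^{\epsilon\chi_j}$. Its target is $\epsilon\chi_j-\log\int e^{\epsilon\chi_j}d\mu$. For small $c_1$, all instances belong to the stated class. Their targets are $\epsilon/2$-separated in sup-norm, so an estimate with error below $\epsilon/4$ identifies the instance.

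Let $\mathbb P_j$ be the law of the data in instance $j$. A query contributes at most $C\epsilon^2$ to either KL divergence between $\mathbb P_0$ and $\mathbb P_j$ if it falls in cube $j$, and nothing otherwise.

For item 1, take $1/b=\lceil n^{1/(2r)}\rceil$. Under $\mathbb P_0$, some cube $j$ receives at most $n/M$ queries in expectation. Thus $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le Cc_1^2nb^{2r}\le1/8$ for small $c_1$. By Pinsker's inequality, identification succeeds with probability at most $5/8$ on one of these two instances.

For item 2, replace every sampling law that does not have a density bounded by $K'$ with the uniform law. This cannot decrease the probability of the stated event. Take $1/b=\lceil(n/\log n)^{1/(2r)}\rceil$. For small $c_1$ and every $j$,
$$\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le CK'c_1^2nb^{2r}\le\tfrac18\log M.$$
By Fano's inequality, the average probability of identification is at most $1/8+\log2/\log M$. This is below $2/3$ for large $n$. ∎

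*Proof of Proposition 2.* We work on the event $\|\Delta_n\|_\infty\to0$. On it the proposals are uniformly bounded below, so the strong law gives, almost surely,
$$\frac1n\sum_{i\le n}w_iz_i\to Z,\qquad \frac1n\sum_{i\le n}w_ip_*(x_i)\to1.$$
Hence also $n^{-1}\sum_iw_iq_n(x_i)\to1$. Comparing $g_n$ with $g_*$ gives $R_n(g_n)=O(n)$.

Partition the torus into more than $n$ cubes of side $b\asymp n^{-1/D}$. Some cube has no data point in its interior, and we let $\chi$ be its bump. Since $Z<1$, there is $t>0$ such that
$$g'=g_n+(\log Z)\iota+t\chi\in\mathcal C.$$
As $q_n$ is bounded below, $t=O(\log n)$. Therefore $\lambda_n\|g'-g_n\|_k^2=O(\lambda_nn^{2\nu/D}\log^2n)=o(n)$. By Cauchy–Schwarz, $R_n(g')-R_n(g_n)=o(n)$.

The bump vanishes at every data point, so
$$L_n(g')-L_n(g_n)=\log(1/Z)\sum_iw_iz_i-(1-Z)\sum_iw_iq_n(x_i)+o(n)=n\big(Z\log(1/Z)-1+Z+o(1)\big).$$
This is negative for large $n$, because $\log(1/Z)<1/Z-1$. That contradicts the optimality of $g_n$ over $\mathcal C$, so the event has probability zero. ∎
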